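# What Quantile Efficiency Scores Reveal about Outputs: An Inverse Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the conditional quantile approach of Aragon, Daouia and Thomas-Agnan (2005), the efficiency score of a firm is the order of the quantile frontier passing through it. We ask whether the outputs can be recovered from the inputs and these scores. We consider one output, $p\ge2$ essential inputs, a smooth frontier with positive marginal products, and a smooth density which is positive up to the frontier. The true scores turn out to be compatible with every such frontier, and they do not identify the ranking of the outputs. The estimated scores do identify it. From the inputs and the estimated scores alone, we consistently recover the isoquants and the relative ranks of all the outputs. For $p\ge3$, under enough smoothness and away from zero output, the error has the order $n^{-1/(p+1)}$ of the FDH estimator up to logarithms, although no output is observed. If the FDH frontier is also published, the outputs themselves are determined to within one step of that frontier.

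*Key words:* conditional quantile, efficiency score, free disposal hull, identification, isoquant, disclosure.

## 1 Introduction

An efficiency study usually ends with a table giving one score per firm. Inputs such as staff or capacity are often public, while outputs may be confidential. It is then natural to ask how much of the production process can be read back from the table. We begin with the notation.

A firm uses inputs $X\in\mathbb R^p_+$ to produce an output $Y>0$. Let $F(y/x)=P(Y\le y\mid X\le x)$, where inequalities between vectors are componentwise. Following Cazals, Florens and Simar (2002), the production frontier is the graph of
$$\varphi(x)=\sup\{y\mid F(y/x)<1\}.$$
Aragon, Daouia and Thomas-Agnan (2005) introduced the quantile frontiers $q_\alpha(x)=F^{-1}(\alpha/x)$. They proposed to rate a firm by the order $\alpha$ of the frontier on which it lies. In an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$, the *true score* and the *estimated score* of firm $i$ are thus
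$$A_i=F(Y_i/X_i),\qquad \widehat A_i=\frac{\#\{k\mid X_k\le X_i,\ Y_k\le Y_i\}}{\#\{k\mid X_k\le X_i\}}. \tag{1}$$
The firms with $\widehat A_i=1$ are called *efficient*. They span the free disposal hull (FDH) frontier $\widehat\varphi_n(x)=\max\{Y_i\mid X_i\le x\}$ of Deprins, Simar and Tulkens (1984).

The existing theory goes from the data to the frontiers and scores. Park, Simar and Weiner (2000) obtained the rate $n^{-1/(p+1)}$ of the FDH estimator. Daouia and Simar (2007) extended the quantile approach to several outputs. Dai, Kuosmanen and Zhou (2022) stressed that the share of firms below $q_\alpha$ need not be $\alpha$, which means that the scores need not be uniformly distributed.

Less is known in the opposite direction. Inverse data envelopment analysis (Wei, Zhang and Zhang, 2000) computes outputs that preserve a radial score, but it relies on a known technology and a cardinal score. Reconstruction attacks in data privacy (Dinur and Nissim, 2003; Kasiviswanathan, Rudelson and Smith, 2013) solve linear systems in the hidden variable, whereas the scores (1) are ordinal. The closest result concerns $p=1$. The estimated scores are then normalized sequential ranks, or equivalently the code of Lehmer (1960), and they determine the ranking of the outputs exactly. This fails for $p\ge2$: as soon as two input vectors are incomparable, there are fewer score vectors than rankings. To our knowledge, the inverse problem with several inputs has not been studied.

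We give three answers. The first two hold under the regularity assumption of Section 2, and the third holds in any sample without ties.

1. The true scores carry no information on the frontier. For any other admissible frontier, there is exactly one way to change the outputs so as to obtain that frontier and leave every firm with its true score.
2. For $p\ge2$, the estimated scores determine the isoquants and the relative ranks of all outputs asymptotically. They are therefore more informative than the quantities they estimate.
3. The estimated scores and the FDH frontier together determine every output to within the largest step of that frontier.

The second answer rests on the dependence between neighbouring efficient firms. These firms are the maximal points of the sample, whose number was studied by Devroye (1993) and Yukich (2015). Their limiting intensity involves the marginal products only through their product, and in Yukich's work their pair correlation enters the limiting variance. We show that the first absolute moments of this correlation give the marginal rates of substitution. Reading anisotropy from pairs of points is a classical idea in spatial statistics (Ohser and Stoyan, 1981).

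Section 2 treats the true scores. Section 3 constructs the reconstruction procedure, and Section 4 gives its rates and shows that noise can defeat it. Section 5 contains two examples and Section 6 concludes. The proofs are in the Appendix.

## 2 True Scores and the Production Frontier

Let $I=(0,1]^p$, $\mathbf 1=(1,\dots,1)$ and $d=p+1$. A *production process* is a random vector $(X,Y)$ in $I\times(0,\infty)$ such that $X$ has a density and its distribution function $F_X$ is positive on $I$. Its true score is $A=F(Y/X)$.

We extend $\varphi$ by zero to $[0,1]^p\setminus I$, and we say that the inputs are *essential* if this extension is continuous. Our first result needs no smoothness.

**Proposition 2.1.** *Let $(X,Y)$ and $(X,Y')$ be production processes on one probability space, with the same essential inputs. Denote their frontiers by $\varphi,\varphi'$ and their true scores by $A,A'$. If $A\le A'$ a.s. and $\varphi\le\varphi'+\tau$ for some constant $\tau\ge0$, then $Y\le Y'+\tau$ a.s.*

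In particular, the true score and the frontier determine the output. We next ask which frontiers can be combined with given scores.

Call a function *admissible* if it is continuous on $[0,1]^p$, vanishes outside $I$, and is of class $C^1$ on $I$ with strictly positive partial derivatives. Cobb–Douglas functions are admissible. For an integer $s\ge1$, we use the following assumption.

**Assumption $(R_s)$.** *The frontier $\varphi$ is admissible and of class $C^{s+1}$ on $I$. The vector $(X,Y)$ has a density $f$ which is strictly positive and of class $C^s$ on $\Psi=\{(x,y)\mid x\in I,\ 0<y\le\varphi(x)\}$.*

Smoothness is understood up to those parts of the boundary which belong to $I$ or $\Psi$. No bound is imposed near zero inputs or zero output.

**Proposition 2.2.** *Assume $(R_1)$ and let $\psi$ be any admissible function. There is an a.s. unique random variable $Y^\psi$ such that $(X,Y^\psi)$ is a production process with frontier $\psi$ and true score $A$. Its distribution is continuous, and*
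$$\operatorname{ess\,sup}|Y^\psi-Y|=\max|\psi-\varphi|. \tag{2}$$

We call $(X,Y^\psi)$ the *twin* of $(X,Y)$ with frontier $\psi$. For $p=1$ it is $Y^\psi=\psi(\varphi^{-1}(Y))$, and twins rank the firms in the same way. For $p\ge2$ the isoquants of $\psi$ can be chosen freely, and the ranking changes with them. We do not claim that every twin satisfies $(R_s)$, but Section 5 gives a pair of twins which both do.

## 3 Nonparametric Reconstruction

Write $k\prec i$, and call $k$ a predecessor of $i$, if $k\ne i$ and $X_k\le X_i$. Let $N_i=\#\{k\mid X_k\le X_i\}$. The inputs and the estimated scores give
$$r_i=N_i(1-\widehat A_i)=\#\{k\prec i\mid Y_k>Y_i\},$$
the number of firms which dominate firm $i$. The set of efficient firms is $\mathcal E=\{i\mid r_i=0\}$.

Suppose that a number $z_k$ is attached to each $k\in\mathcal E$. Treat the other firms by increasing sum of inputs, and set
$$z_i=\text{the $r_i$-th largest of the numbers }(z_k)_{k\prec i}, \tag{3}$$
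counted with multiplicity. Denote the resulting vector of length $n$ by $\mathcal Qz$.

If the FDH frontier is published, we know $Y_k=\widehat\varphi_n(X_k)$ for $k\in\mathcal E$, and we can compute $\overline Y=\mathcal Q\big((Y_k)_{k\in\mathcal E}\big)$. The largest step of the FDH frontier above the level $t$ is
$$\Delta_n(t)=\max\Big\{Y_k-\max_{l\prec k}Y_l\ \Big|\ k\in\mathcal E,\ Y_k>t\Big\},$$
where an empty maximum is zero. Each use of (3) rounds an output upwards, but these errors do not accumulate.

**Proposition 3.1.** *Consider any data set with distinct input vectors and distinct positive outputs.*

1. *For every $i$ and every $t\ge0$, we have $Y_i\le\overline Y_i\le\max(Y_i,t)+\Delta_n(t)$.*
2. *The vector $\overline Y$ is the componentwise supremum of the vectors of distinct positive outputs which yield the same estimated scores and the same FDH frontier.*

Now let $p\ge2$ and suppose that only the inputs and the estimated scores are available. To start the recursion (3), we must order the efficient firms, and for this we need the isoquants.

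A firm is efficient when the region which dominates it contains no observation. For two nearby firms with incomparable inputs these regions may overlap, so the two events are positively correlated. The range of this correlation along input $j$ is inversely proportional to the marginal product $a_j=\partial\varphi/\partial x_j$. We estimate this range.

Let $|\cdot|$ be the maximum norm, and put
$$\varepsilon=n^{-1/d},\qquad L=\log n,\qquad b=\varepsilon^{p/(p+2s)}.$$
Let $\mathcal K$ be a Lipschitz kernel on $\mathbb R^p$, possibly signed, with support in $[1/2,1]^p$, integral one, and vanishing moments of orders $1,\dots,s-1$. Let $H$ be the set of vectors having both a positive and a negative coordinate, and let $\omega_j(h)=|h_j|\,1(h\in H,\ |h|\le L)$. Define
$$\widehat\rho(x)=\Big(\frac\varepsilon b\Big)^p\sum_{i\in\mathcal E}\mathcal K\Big(\frac{x-X_i}b\Big),\qquad
\widehat M_j(x)=\Big(\frac\varepsilon b\Big)^p\sum_{i,k\in\mathcal E}\mathcal K\Big(\frac{x-X_i}b\Big)\,\omega_j\Big(\frac{X_k-X_i}\varepsilon\Big),$$
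$$\widehat J_j(x)=\widehat M_j(x)-\widehat\rho(x)^2\int\omega_j(h)\,dh. \tag{4}$$

Next, as in utility theory, we label an isoquant by the point where it meets the diagonal. Starting from $x\in I$, repeat the following move as long as the largest and smallest coordinates of the current point differ by more than $2\varepsilon$. Let $j$ and $j'$ be the first indices of a largest and of a smallest coordinate. Lower coordinate $j$ by $\varepsilon\widehat\theta$ and raise coordinate $j'$ by $\varepsilon(1-\widehat\theta)$, where
$$\widehat\theta=\widehat J_j\big/\big(\widehat J_j+\widehat J_{j'}\big)$$
is evaluated at the current point. If $\widehat J_j$ or $\widehat J_{j'}$ is not positive, take $\widehat\theta=1/2$. We shall see that this walk stops after at most $p/\varepsilon$ moves. Let $\widehat T(x)$ be the largest coordinate of its last point.

Finally, with $\mathcal G_n=\{1/n,2/n,\dots,1\}^p$, put
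$$z_k=\min\{\widehat T(x)\mid x\in\mathcal G_n,\ x\ge X_k\}\quad(k\in\mathcal E),\qquad Z=\mathcal Qz. \tag{5}$$
We estimate the output rank $R_i=\#\{k\mid Y_k\le Y_i\}$ by $\widehat R_i=\#\{k\mid Z_k\le Z_i\}$.

## 4 Asymptotic Properties

We start with the case where the FDH frontier is published. Let $\gamma_n=(\log n/n)^{1/(p+1)}$.

**Theorem 4.1.** *Assume $(R_1)$. Then $\max_i|\overline Y_i-Y_i|\to0$ a.s. For every $t\in(0,\varphi(\mathbf 1))$ there are constants $0<c<C$ such that, a.s. for all large $n$,*
$$c\,\gamma_n\le\max_{i\,:\,Y_i\ge t}\,(\overline Y_i-Y_i)\le C\gamma_n .$$

The efficient firms form a vanishing share of the sample, yet their outputs and the scores disclose all the other outputs. By Proposition 3.1, $\gamma_n$ is the exact order of the ambiguity which remains away from zero output.

We now use no output at all. Put
$$\lambda(x)=f(x,\varphi(x)),\qquad \kappa(x)=\frac{\lambda(x)}{d!\,a_1(x)\cdots a_p(x)},$$
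$$\delta_n=(\log n)^{2p+5}\,n^{-\beta/(p+1)},\qquad\beta=\min\Big\{1,\frac{ps}{p+2s}\Big\}.$$

**Theorem 4.2.** *Let $p\ge2$ and assume $(R_s)$. There is a constant $\Gamma_p\in(0,\infty)$, depending only on $p$, such that for every $\eta\in(0,1)$ and every $j$,*
$$\sup_{x\in[\eta,1]^p}\big|\widehat J_j(x)-J_j(x)\big|=O(\delta_n)\quad a.s.,\qquad\text{where}\quad J_j=\Gamma_p\,\frac{\lambda\,\kappa^{-2/d}}{a_j}.$$
*In particular, $\widehat J_{j'}/\widehat J_j$ converges at this rate to the marginal rate of substitution $a_j/a_{j'}$.*

This result uses only the inputs of the efficient firms and the sample size. Our main theorem adds the remaining scores. Let $g(z)=\varphi(z\mathbf 1)$, an unknown strictly increasing function on $[0,1]$.

**Theorem 4.3.** *Let $p\ge2$ and assume $(R_s)$. The following statements hold almost surely.*

1. *For every $\eta\in(0,1)$, we have $\sup_{x\in[\eta,1]^p}|g(\widehat T(x))-\varphi(x)|=O(\delta_n)$.*
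2. *We have $\max_i|g(Z_i)-Y_i|\to0$ and $\max_i|\widehat R_i-R_i|/n\to0$.*
3. *For every $t>0$, both maxima are $O(\delta_n)$ when restricted to the firms with $Y_i\ge t$.*

The frontier and the outputs are thus recovered up to one increasing transformation. This indeterminacy is unavoidable, since such a transformation changes no score.

When $(p-2)s\ge p$, for instance when $p\ge3$ and $s\ge3$, we have $\beta=1$. The rate is then that of the FDH estimator, up to logarithms. For $p=2$ we have $\beta=s/(s+1)$.

The information used by Theorem 4.3 lies in the estimation errors $\widehat A_i-A_i$, so it is lost when these errors are removed or masked. Say that estimators $\widetilde R_i$ *recover the ranking* if $n^{-2}\sum_i|\widetilde R_i-R_i|\to0$ in probability. This is weaker than part 2 of Theorem 4.3.

**Theorem 4.4.** *Assume $(R_1)$, and let $\psi$ be an admissible function whose family of isoquants differs from that of $\varphi$. Suppose that all the inputs are observed, together with one of the following:*

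1. *the true scores $A_1,\dots,A_n$;*
2. *the values $\widehat A_i+\sigma\zeta_i$ for the firms with $X_i\in[\eta,1]^p$, where $\sigma>0$ and $\eta\in(0,1)$ are fixed, and the $\zeta_i$ are i.i.d. standard normal and independent of the data.*

*In either case, no procedure recovers the ranking both under $(X,Y)$ and under its twin $(X,Y^\psi)$.*

## 5 Illustrations

### 5.1 Example 1

We take a two-input version of the first design of Aragon et al. (2005). Let $X$ be uniform on $(0,1]^2$, and let $U$ be an independent exponential variable with mean $1/3$. Put $Y=\varphi(X)e^{-U}$ and $Y'=\psi(X)e^{-U}$, where
$$\varphi(x)=x_1^{1/2}x_2^{1/4},\qquad\psi(x)=x_1^{1/4}x_2^{1/2}.$$
Both processes satisfy $(R_s)$ for every $s$.

Given $X\le x$, each of $-\log(Y/\varphi(x))$ and $-\log(Y'/\psi(x))$ is a sum of independent exponential variables with rates $2$, $3$ and $4$. In both processes the true score is therefore
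$$A=6e^{-2U}-8e^{-3U}+3e^{-4U}.$$
They are twins, although their marginal rates of substitution, $2x_2/x_1$ and $x_2/(2x_1)$, differ by a factor of four.

For every $n$, a single pair $(X_i,\widehat A_i)$ has the same law in the two processes (see (15) below). So the expected number of efficient firms in any region is also the same. Only the dependence between firms separates the two processes, and $\widehat J_2/\widehat J_1$ converges to the correct rate of substitution in each.

### 5.2 Example 2

Consider four firms with inputs $(.1,.1)$, $(.2,.9)$, $(.9,.2)$, $(1,1)$ and outputs $1,\ 2,\ 3,\ 2.5$. Their estimated scores are $1,1,1,3/4$. Exchanging the second and third outputs leaves these scores unchanged, so the ranking cannot be decoded exactly.

If the FDH frontier is published, the compatible values of the fourth output form the interval $(2,3)$. Rule (3) gives $\overline Y_4=3$, in agreement with Proposition 3.1.

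## 6 Conclusions

With several essential inputs and a smooth process, true and estimated quantile scores behave in opposite ways. The true scores can be combined with any admissible frontier, in exactly one way. The estimated scores asymptotically determine the frontier and all the outputs, up to the scale on which output is measured. A table of exact scores should therefore not be presumed to protect the outputs.

Our procedure is designed for the asymptotic argument. We have not studied its finite sample accuracy, and we do not claim that $\delta_n$ is the minimax rate. It remains to find the smallest level of noise or rounding which prevents reconstruction, and to treat inessential inputs and several outputs.

## APPENDIX: PROOFS

The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. The symbols $\wedge,\vee$ denote componentwise minimum and maximum. Put
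$$W(x,y)=P(X\le x,\ Y>y),\qquad D=W(X,Y)=F_X(X)(1-A).$$
If $\varphi$ is continuous, then $Y\le\varphi(X)$ a.s. Indeed, a.s. $Y\le\varphi(x)$ for all rational $x\ge X$ in $I$.

If $\psi$ is admissible and $t>0$, then $\{\psi=t\}$ has Lebesgue measure zero and $\{\psi\ge t\}$ is a compact subset of $I$. If $u\le x$ both belong to the latter set, so does the segment joining them, and therefore
$$c|x-u|\le\psi(x)-\psi(u)\le C|x-u|. \tag{6}$$

The leading term in the following lemma is the one behind the Weibull limit of Park et al. (2000).

**Lemma A.1.** *Assume $(R_1)$. The derivative $\partial_yW(x,y)$ is continuous and negative for $0<y<\varphi(x)$. As $t\downarrow0$, uniformly for $x$ in a compact subset of $I$,*
$$-\partial_yW(x,\varphi(x)-t)=d\,\kappa(x)t^p(1+O(t)),\qquad W(x,\varphi(x)-t)=\kappa(x)t^d(1+O(t)).$$

**Proof.** By Fubini's theorem, $-\partial_yW(x,y)$ is the integral of $f(\cdot,y)$ over $S=\{u\le x\mid\varphi(u)\ge y\}$. This integral is continuous and positive.

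Let $y=\varphi(x)-t$. By (6), $|x-u|\le Ct$ on $S$. Taylor's formula then places $S$ between the two simplices $\{u\le x\mid a(x)\cdot(x-u)\le t\pm Ct^2\}$, where $a=\nabla\varphi$. Their volumes are $t^p(1+O(t))/(p!\prod_ja_j(x))$. Moreover, $f(\cdot,y)=\lambda(x)+O(t)$ on $S$. This gives the first expansion, and the second follows by integration. $\square$

**Proof of Proposition 2.1.** We use a first contact argument, in the spirit of the sliding method (Berestycki and Nirenberg, 1991). Let $W'$ be the function $W$ of the second process. Fix $0<y'<y-\tau$ and let $B=\{Y>y,\ Y'\le y'\}$. Almost surely on $B$,
$$W(X,y)\ge W(X,Y)\ge W'(X,Y')\ge W'(X,y'),$$
where the middle inequality is $A\le A'$. So a.s. on $B$, the vector $X$ belongs to the compact set
$$S=\{x\mid\varphi(x)\ge y,\ W(x,y)\ge W'(x,y')\}.$$

Suppose that $S$ is not empty, and let $x^*\in S$ minimize the sum of the coordinates. No other point of $S$ lies below $x^*$, so $P(B,\ X\le x^*)=0$. Hence
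$$W'(x^*,y')-W(x^*,y)=P(X\le x^*,\ Y\le y,\ Y'>y').$$
Since $\varphi$ is continuous and $\varphi(0)=0$, there is $z\le x^*$ with $\varphi(z)=y$. On $\{X\le z\}$ we have $Y\le y$ a.s., so the right-hand side is at least $P(X\le z,\ Y'>y')$. This is positive because $\varphi'(z)\ge y-\tau>y'$, which contradicts $x^*\in S$.

Thus $S$ is empty and $P(B)=0$. A union over rational $y,y'$ gives $P(Y>Y'+\tau)=0$. $\square$

**Proof of Proposition 2.2.** Uniqueness and the inequality $\le$ in (2) follow from Proposition 2.1. The inequality $\ge$ holds because a frontier at $x$ is the essential supremum of the output on $\{X\le x\}$. It remains to construct $Y^\psi$.

*Step 1: an integral equation.* For $y>0$ and a measurable function $V\ge0$ on $I$, let
$$\mathcal T_yV(x)=P\big(X\le x,\ \psi(X)>y,\ D<V(X)\big).$$
This is nondecreasing in $V$ and in $x$, and nonincreasing in $y$.

Fix $y_1\in(0,\psi(\mathbf 1))$, put $K=\{\psi\ge y_1\}$, and choose $0<t<\min_K\varphi$. For $u\in K$ and $0\le w\le W(u,t)$, let $q\in[t,\varphi(u)]$ be the solution of $W(u,q)=w$, and set
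$$G(u,w)=\int_q^{\varphi(u)}f(u,v)\,dv.$$
Since $W(u,\cdot)$ is strictly decreasing on $(0,\varphi(u)]$, we have, for $y\ge y_1$ and $V\le W(\cdot,t)$,
$$\mathcal T_yV(x)=\int_{\{u\le x,\ \psi(u)>y\}}G(u,V(u))\,du. \tag{7}$$
The function $G$ is continuous in $w$. Its derivative $\partial_wG=f(u,q)/|\partial_yW(u,q)|$ is bounded when $w$ is bounded away from zero. By Lemma A.1 and compactness, uniformly in $u\in K$,
$$cw^{1/d}\le G(u,w)\le Cw^{1/d},\qquad\lim_{w\downarrow0}\frac{w\,\partial_wG(u,w)}{G(u,w)}=\frac1d. \tag{8}$$
Call $V$ a *$y$-solution* if $V=\mathcal T_yV$ and, for some $c,t>0$,
$$c(\psi-y)_+^d\le V\le W(\cdot,t). \tag{9}$$

*Step 2: existence of a $y$-solution.* Let $y\ge y_1$, $V^0=W(\cdot,t)$ and $V^{\nu+1}=\mathcal T_yV^\nu$. Since $\{D<W(X,t)\}=\{Y>t\}$ a.s., we have $V^1\le V^0$. The sequence therefore decreases, and by (7) its limit $V_y$ is a fixed point.

Let $\psi(x)>y$, and choose $\ell>0$ such that $z=x-\ell\mathbf 1$ satisfies $\psi(z)=y$. The box $[z,x]$ lies in $K$, and $\ell\ge c(\psi(x)-y)$ by (6). We claim that, for a small constant $\mu>0$ and all $\nu$,
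$$V^\nu(u)\ge\mu\prod_j(u_j-z_j)^{d/p},\qquad u\in[z,x].$$
This holds for $\nu=0$ if $\mu\le\min_KW(\cdot,t)$. If it holds for $\nu$, then (7) and (8) give
$$V^{\nu+1}(u)\ge c\mu^{1/d}(p/d)^p\prod_j(u_j-z_j)^{d/p}.$$
The claim follows when $\mu^{p/d}\le c(p/d)^p$. Taking $u=x$ gives $V_y(x)\ge\mu\ell^d$. So (9) holds, with constants that do not depend on $y\ge y_1$.

*Step 3: uniqueness of the $y$-solution.* We use the sublinearity argument of Krasnosel'skii (1964). Let $V,V'$ be two $y$-solutions. We may take the same small $t$ for both. Both vanish on $\{\psi\le y\}$.

Since $V$ is nondecreasing, (6)–(8) give $V(x)\le CV(x)^{1/d}(\psi(x)-y)_+^p$, that is, $V\le C(\psi-y)_+^d$. The same holds for $V'$. So we can choose $\tau>0$ such that, on $S=\{y<\psi\le y+\tau\}$, both functions stay in a range $(0,w_0]$ where $w\,\partial_wG/G\le3/4$.

By (9), $\Lambda=\sup_S|\log(V/V')|$ is finite. For $u\in S$,
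$$\big|\log G(u,V(u))-\log G(u,V'(u))\big|\le3\Lambda/4 .$$
For $x\in S$, the integral (7) involves only points of $S$. It follows that $\Lambda\le3\Lambda/4$, and so $V=V'$ on $S$.

On $\{\psi>y+\tau\}$ both functions are bounded away from zero, and $G$ is Lipschitz in $w$ there. Hence $|V-V'|(x)\le C\int_{u\le x}|V-V'|\,du$ on $I$. Iterating $\nu$ times gives $|V-V'|\le C^\nu/(\nu!)^p$, which tends to zero.

*Step 4: dependence on $y$.* By Step 3, $V_y$ does not depend on the choice of $y_1$ and $t$, so it is defined for all $y>0$. By construction it is nonincreasing in $y$.

If $y_\nu\to y>0$ monotonically, the pointwise limit of $V_{y_\nu}$ satisfies (9). It is a fixed point of $\mathcal T_y$, by dominated convergence in (7) and because $\{\psi=y\}$ is a null set. It therefore equals $V_y$. Thus $y\mapsto V_y(x)$ is continuous.

Let $t'>0$. For small $y$ we have $\{\varphi\ge t'\}\subset\{\psi>y\}$, and then $W(\cdot,t')$ is a fixed point of $\mathcal T_y$. Starting the iteration with $t\le t'$ shows that $V_y\ge W(\cdot,t')$. Since $t'$ is arbitrary, $V_y\uparrow F_X$ as $y\downarrow0$.

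*Step 5: the twin.* Almost surely $0<D<F_X(X)$. Define
$$Y^\psi=\sup\{y>0\mid V_y(X)>D\}.$$
By Step 4, almost surely $0<Y^\psi<\psi(X)$, $V_{Y^\psi}(X)=D$, and $Y^\psi>y$ if and only if $D<V_y(X)$. Consequently
$$P(X\le x,\ Y^\psi>y)=\mathcal T_yV_y(x)=V_y(x).$$
This is continuous in $y$, and it is positive exactly when $y<\psi(x)$. So $Y^\psi$ has a continuous distribution and the new frontier is $\psi$. The new score is $1-V_{Y^\psi}(X)/F_X(X)=1-D/F_X(X)=A$. $\square$

**Proof of Proposition 3.1.** All inductions follow the order used in (3).

1\. If $i\notin\mathcal E$, the $r_i$-th largest output among its predecessors exceeds $Y_i$. By induction, $\overline Y_i\ge Y_i$. Also by induction, $\overline Y_i=Y_k$ for some efficient $k\prec i$.

Fix $y\ge0$ and put $\Delta=\Delta_n(y)$. Any efficient firm $k$ with $Y_k>y+\Delta$ has an efficient predecessor with output in $(y,y+\Delta]$. Indeed, by definition of $\Delta$ it has a predecessor with output above $y$. Its predecessor with the largest output is efficient. If that output still exceeds $y+\Delta$, we repeat the argument.

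We now show by induction that
$$\overline Y_i>y+\Delta\ \Longrightarrow\ Y_i>y. \tag{10}$$
This is clear for $i\in\mathcal E$. Let $i\notin\mathcal E$ and $\overline Y_i>y+\Delta$. At least $r_i$ predecessors $k$ satisfy $\overline Y_k>y+\Delta$, and hence $Y_k>y$. By the two preceding paragraphs, there is also an efficient $l\prec i$ with $\overline Y_l=Y_l\in(y,y+\Delta]$. This firm is not among those already counted. So at least $r_i+1$ predecessors of $i$ produce more than $y$. Only $r_i$ of them produce more than $Y_i$, and therefore $Y_i>y$.

Apply (10) with $y=\max(Y_i,t)$. Since $\Delta_n(y)\le\Delta_n(t)$, we obtain the upper bound.

2\. The vector $\overline Y$ depends only on the inputs, the scores and the FDH frontier. By part 1, it bounds every compatible output vector.

Conversely, keep the efficient outputs. Give each other firm $i$ in turn an output slightly below the $r_i$-th largest new output of its predecessors, avoiding ties. If the decrements are small enough, exactly $r_i$ firms dominate $i$. By induction, each new output is smaller than that of some efficient predecessor. So the efficient firms remain efficient, and the FDH frontier is unchanged. As the decrements tend to zero, these vectors tend to $\overline Y$. $\square$

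In the next two proofs, an event is called *rare* if its probability is $O(n^{-m})$ for every $m$. Let $\mathcal P$ be a Poisson process with intensity $nf$. Conditionally on having $n$ points, an event of probability at least $cn^{-1/2}$, it is distributed as the sample. So an event which is rare for $\mathcal P$ is rare for the sample.

**Proof of Theorem 4.1.** Fix $t>0$ and put $\tau=C_0\gamma_n$. Suppose that $\varphi(X_k)\ge t$. By Lemma A.1, the conditional probability, given $X_k$, that $k$ has no predecessor with output above $\varphi(X_k)-\tau$ is at most $\exp(-c(n-1)\tau^d)$. This is at most $n^{-3}$ if $C_0$ is large. By a union bound and the Borel–Cantelli lemma, a.s. for large $n$,
$$\max_{l\prec k}Y_l>\varphi(X_k)-C_0\gamma_n\quad\text{whenever }\varphi(X_k)\ge t. \tag{11}$$
Hence $\Delta_n(t)\le C_0\gamma_n$. Proposition 3.1 gives the upper bound. It also gives $\max_i|\overline Y_i-Y_i|\le t+C_0\gamma_n$, which proves uniform consistency since $t$ is arbitrary.

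For the lower bound, put $\tau=c_0\gamma_n$. Let $x$ range over a fixed closed cube interior to $\{\varphi>t\}$, and write $y=\varphi(x)$. Consider the following subsets of $\Psi$:
$$B_1=\{(u,v)\mid u\le x,\ v>y-\tau\},\qquad B_2=[x,x+\tau\mathbf 1]\times[y-3\tau,y-2\tau],$$
$$B_3=\{(u,v)\mid u\le x+\tau\mathbf 1,\ v\ge y-3\tau\}.$$
The sets $B_1,B_2$ are disjoint and contained in $B_3$. All three have probability between $c\tau^d$ and $C\tau^d$.

Consider the event that $\mathcal P$ has exactly two points in $B_3$, one in $B_1$ and one in $B_2$. Its probability is at least $(cn\tau^d)^2e^{-Cn\tau^d}\ge n^{-1/4}$, if $c_0$ is small and $n$ is large. On this event, the firm $i$ in $B_2$ has $r_i=1$, $Y_i\ge t$ and $\overline Y_i\ge Y_i+\tau$.

By (6), the inputs in $B_3$ lie within $C\tau$ of $x$. We can therefore choose at least $c\tau^{-p}\ge n^{1/3}$ points $x$ with disjoint sets $B_3$. The corresponding events are independent, so it is rare that none of them occurs. The Borel–Cantelli lemma completes the proof. $\square$

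**Proof of Theorem 4.2.** We first fix $x\in[\eta,1]^p$ and compute the statistics (4) from $\mathcal P$. All bounds are uniform in $x$. Since $L\varepsilon=o(b)$ and $\mathcal K$ is supported in $[1/2,1]^p$, all the inputs below lie in $[\eta/2,1]^p$ for large $n$.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4) for $r=1,2$. It states that the expected sum of $\Phi(\xi_1,\dots,\xi_r,\mathcal P)$ over $r$-tuples of distinct points of $\mathcal P$ equals
$$\int E\,\Phi(\xi_1,\dots,\xi_r,\mathcal P\cup\{\xi_1,\dots,\xi_r\})\prod_{l=1}^r nf(\xi_l)\,d\xi_l .$$

*Step 1: localization.* Call $(u,v)\in\Psi$ *shallow* if $\varphi(u)-v\le L\varepsilon$. A point added at $(u,v)$ is efficient with probability $e^{-nW(u,v)}$. By Lemma A.1, the expected number of efficient points with input in $[\eta/2,1]^p$ which are not shallow is at most $ne^{-cL^d}$. Outside a rare event, $\widehat\rho$ and $\widehat M_j$ therefore equal the sums $\widetilde\rho$ and $\widetilde M_j$ restricted to shallow efficient points.

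A point which dominates a shallow point is itself shallow. By (6), its input lies within $CL\varepsilon$ of the input of the dominated point.

*Step 2: concentration.* Cover the support of $\mathcal K((x-\cdot)/b)$ by disjoint cubes $Q$ of side $L\varepsilon$. There are at most $C(b/\varepsilon)^p$ of them. Write $\widetilde M_j=(\varepsilon/b)^p\sum_QS_Q$, where $S_Q$ collects the terms with $X_i\in Q$.

By Step 1, $S_Q$ depends only on the shallow points with input within $CL\varepsilon$ of $Q$. Their number $N_Q$ is Poisson, with mean at most $Cn(L\varepsilon)^d=C_1L^d$. Moreover, $|S_Q|\le CLN_Q^2$.

The event $N_Q>6C_1L^d$ has probability at most $e^{-cL^d}$. Replace $S_Q$ by $S_Q1(N_Q\le6C_1L^d)$. This changes the sum only on a rare event. By the Cauchy–Schwarz inequality, it changes its mean by $O(n^{-m})$ for every $m$.

The truncated variables are bounded by $CL^{2d+1}$. They split into a bounded number of families, each consisting of independent variables. By Hoeffding's inequality, the sum of one family deviates from its mean by more than $L^{2d+2}(b/\varepsilon)^{p/2}$ with probability at most $2e^{-cL^2}$. The same argument applies to $\widetilde\rho$, with $|S_Q|\le CN_Q$. Since $(\varepsilon/b)^{p/2}=b^s$, we have, outside a rare event,
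$$|\widehat M_j-E\widetilde M_j|\le CL^{2d+2}b^s,\qquad|\widehat\rho-E\widetilde\rho|\le CL^{d+1}b^s. \tag{12}$$

*Step 3: the means.* Consider two shallow points $(u,v)$ and $(u',v')$, written as
$$u'=u+\varepsilon h,\qquad v=\varphi(u)-\varepsilon t,\qquad v'=\varphi(u')-\varepsilon t',$$
with $h\in H$, $|h|\le L$ and $t,t'\in[0,L]$. Neither dominates the other. When added to $\mathcal P$, both are therefore efficient with probability
$$\exp\big\{-n\big[W(u,v)+W(u',v')-W(u\wedge u',v\vee v')\big]\big\}.$$
Let $h^+,h^-$ be the positive and negative parts of $h$. Then $u\wedge u'=u-\varepsilon h^-=u'-\varepsilon h^+$. Taylor's formula gives
$$\varphi(u\wedge u')-v\vee v'=\varepsilon m+O(\varepsilon^2L^2),\qquad m=\min\{t-a(u)\cdot h^-,\ t'-a(u)\cdot h^+\}.$$
We have $n\varepsilon^d=1$, and $\kappa$ is Lipschitz. So by Lemma A.1 the above probability is
$$\exp\{-\kappa(u)(t^d+t'^d-m_+^d)\}+O(\varepsilon L^{d+1}).$$
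Also, $f(u,v)f(u',v')=\lambda(u)^2+O(\varepsilon L)$.

Apply the Mecke formula in the variables $(u,h,t,t')$. The Jacobian is $\varepsilon^{p+2}$, and $\varepsilon^pn^2\varepsilon^{p+2}=1$. Since $\int\omega_j\le CL^d$, we obtain
$$E\widetilde M_j(x)=\int b^{-p}\mathcal K\Big(\frac{x-u}b\Big)M_j(u)\,du+O(\varepsilon L^{2d+3}),$$
where
$$M_j(u)=\lambda(u)^2\int\omega_j(h)\int_0^\infty\!\!\int_0^\infty e^{-\kappa(u)(t^d+t'^d-m_+^d)}\,dt\,dt'\,dh.$$
Here we have extended the range of $t,t'$ to $(0,\infty)$. The resulting error is smaller than any power of $1/n$, because $t^d+t'^d-m_+^d\ge(t\vee t')^d$.

Define $\rho=\lambda\int_0^\infty e^{-\kappa t^d}dt$ and
$$J_j=\lambda^2\int_H|h_j|\int_0^\infty\!\!\int_0^\infty e^{-\kappa(t^d+t'^d)}\big(e^{\kappa m_+^d}-1\big)\,dt\,dt'\,dh. \tag{13}$$
The inner integrand is nonnegative and at most $e^{-\kappa(t\vee t')^d}$. It is positive exactly when $m>0$, which forces $t\vee t'\ge c|h|$. So $J_j$ is finite. It is positive because $H$ has positive measure for $p\ge2$. The contribution of $|h|>L$ is smaller than any power of $1/n$, and hence
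$$M_j=\rho^2\int\omega_j+J_j+O(\varepsilon).$$

*Step 4: scaling.* In (13), take $\kappa^{1/d}t$, $\kappa^{1/d}t'$ and $\kappa^{1/d}a_lh_l$, $l=1,\dots,p$, as new variables. This change preserves $H$, and it gives
$$J_j=\frac{\lambda^2\kappa^{-(p+3)/d}}{a_j\,a_1\cdots a_p}\,\Gamma_p',$$
where $\Gamma_p'$ is the value of (13) for $\lambda=\kappa=1$ and $a=\mathbf 1$. By symmetry in the coordinates, $\Gamma_p'$ does not depend on $j$. Since $\lambda/(a_1\cdots a_p)=d!\,\kappa$, this is the announced formula with $\Gamma_p=d!\,\Gamma_p'$.

*Step 5: conclusion.* Under $(R_s)$, the functions $\rho$, $\rho^2$ and $J_j$ are of class $C^s$. Smoothing with $\mathcal K$ therefore changes each of them by $O(b^s)$, and
$$E\widetilde M_j(x)=\rho(x)^2\int\omega_j+J_j(x)+O(L^db^s+\varepsilon L^{2d+3}).$$
The one-point version of Step 3 gives $E\widetilde\rho(x)=\rho(x)+O(b^s+\varepsilon L^{d+2})$. With (12), we find that, outside a rare event,
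$$|\widehat J_j(x)-J_j(x)|\le CL^{2d+3}(b^s+\varepsilon)\le C\delta_n .$$

This bound transfers to the sample of size $n$. For that sample, $\widehat J_j-J_j$ is Lipschitz on $[\eta,1]^p$, with a deterministic constant bounded by a power of $n$. A union bound over a grid of polynomial size makes the estimate uniform in $x$. The Borel–Cantelli lemma then gives the almost sure statement. The assertion on ratios follows because the $J_j$ are bounded away from zero on $[\eta,1]^p$. $\square$

**Proof of Theorem 4.3.** 1. Along the walk, the largest coordinate never increases and the smallest never decreases. So a walk started in $[\eta,1]^p$ stays there.

A coordinate which has once been chosen as largest remains within $\varepsilon$ of the current maximum. It cannot later be chosen as smallest, since a move requires a gap above $2\varepsilon$. The symmetric statement also holds. Each coordinate therefore moves in one direction only. The coordinates travel a total distance $\varepsilon$ at each move, so there are at most $p/\varepsilon$ moves.

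By Theorem 4.2, $\widehat\theta=a_{j'}/(a_j+a_{j'})+O(\delta_n)$ uniformly on $[\eta,1]^p$. One move thus changes $\varphi$ by
$$\varepsilon\big(-a_j\widehat\theta+a_{j'}(1-\widehat\theta)\big)+O(\varepsilon^2)=O(\varepsilon\delta_n).$$
The total change is $O(\delta_n)$, and the last point lies within $2\varepsilon$ of $\widehat T(x)\mathbf 1$. This proves part 1.

2\. Fix $t>0$. Choose $\eta$ such that $\varphi(x)\le t/2$ whenever $\min_jx_j\le\eta$. Let $k\in\mathcal E$.

If $X_k\in[\eta,1]^p$, then part 1, (5) and the monotonicity of $\varphi$ give $g(z_k)=\varphi(X_k)+O(\delta_n)$. Applying (11) at the level $\varphi(\eta\mathbf 1)$ gives $Y_k=\varphi(X_k)+O(\gamma_n)$.

If $X_k\notin[\eta,1]^p$, then $Y_k\le t/2$. Using in (5) the first grid point above $X_k\vee\eta\mathbf 1$, we also get $g(z_k)\le t/2+O(\delta_n)$.

In both cases $|g(z_k)\vee t-Y_k\vee t|=O(\delta_n)$, uniformly in $k\in\mathcal E$. Now $\mathcal Q$ is monotone and commutes with every nondecreasing map of the real line, because order statistics do. In particular it commutes with translations, so it is 1-Lipschitz for the maximum norm. It follows that
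$$\max_i|g(Z_i)\vee t-\overline Y_i\vee t|=O(\delta_n).$$
By Proposition 3.1 and (11), $|\overline Y_i\vee t-Y_i\vee t|\le\Delta_n(t)=O(\gamma_n)$. Therefore
$$\max_i|g(Z_i)\vee t-Y_i\vee t|=O(\delta_n). \tag{14}$$

Since $t$ is arbitrary, $e_n=\max_i|g(Z_i)-Y_i|\to0$. Two firms whose outputs differ by more than $2e_n$ are correctly ordered by $Z$. Hence
$$|\widehat R_i-R_i|\le\#\{k\mid|Y_k-Y_i|\le2e_n\}.$$
This is $o(n)$ uniformly in $i$, by the Glivenko–Cantelli theorem and the continuity of the distribution of $Y$.

3\. Apply (14) with $t/2$ in place of $t$. For large $n$ and $Y_i\ge t$, it gives $|g(Z_i)-Y_i|\le C\delta_n$. It also shows that $Z$ orders $i$ correctly against every firm $k$ with $|Y_k-Y_i|>2C\delta_n$.

The density of $Y$ is bounded on $[t/2,\infty)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the uniform error of its empirical distribution function is a.s. $O(\sqrt{\log n/n})=O(\delta_n)$. So the number of remaining firms $k$ is $O(n\delta_n)$, uniformly in $i$. $\square$

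**Proof of Theorem 4.4.** Let $F_Y$ and $F_\psi$ be the distribution functions of $Y$ and $Y^\psi$. Both are continuous. They are strictly increasing on the ranges of $\varphi$ and $\psi$ respectively. For example, if $0\le y'<y=\psi(z)$, then
$$P(y'<Y^\psi\le y)\ge P(X\le z,\ Y^\psi>y')>0.$$
The processes $(X,F_Y(Y))$ and $(X,F_\psi(Y^\psi))$ thus have the frontiers $F_Y\circ\varphi$ and $F_\psi\circ\psi$. These have different isoquants, so the two processes have different laws.

Suppose that a procedure recovers the ranking under both twins. The empirical law of the pairs $(X_i,\widetilde R_i/n)$ then converges weakly, in probability, to one or the other of these two laws. This yields a test between the twins whose two error probabilities tend to zero. In case 1 no such test exists, because the observations have the same law under both twins.

In case 2, let $P_n$ be the law of the observations under either twin. Let $P_n^0$ be their law when $\widehat A_i$ is replaced by $A_i$. The law $P_n^0$ is the same for both twins. Conditionally on $(X_i,Y_i)$ and $N_i$,
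$$N_i\widehat A_i-1\sim\text{Binomial}(N_i-1,A_i), \tag{15}$$
while $N_i-1\sim\text{Binomial}(n-1,F_X(X_i))$ given $(X_i,Y_i)$. Hence
$$E\big[(\widehat A_i-A_i)^2\mid X_i\big]\le E[1/N_i\mid X_i]\le\frac1{nF_X(X_i)}.$$

Conditioning on the sample and using the convexity of the Kullback–Leibler divergence, we obtain
$$KL(P_n^0\,\|\,P_n)\le\frac1{2\sigma^2}\sum_{i=1}^nE\big[(\widehat A_i-A_i)^2\,1(X_i\ge\eta\mathbf 1)\big]\le\frac1{2\sigma^2F_X(\eta\mathbf 1)} .$$
For every event $B$, we have $P_n^0(B)\log(1/P_n(B))\le KL(P_n^0\|P_n)+\log2$. So $P_n(B_n)\to0$ implies $P_n^0(B_n)\to0$, under either twin. The acceptance and rejection regions of the test would then both have $P_n^0$-probability tending to zero, which is impossible. $\square$
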